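# The pseudospectral abscissa of retarded delay eigenvalue problems: global computation with singular value counts uniform in the delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for the $\epsilon$-pseudospectral abscissa of an $n\times n$ retarded eigenvalue problem with $m$ delays, all of whose coefficient matrices are subject to complex perturbations. It uses the coefficients only through a norm bound and approximate smallest singular values, and its answer is always globally correct to the requested tolerance. It needs no rightmost eigenvalue, no lower bound on a second derivative and no nondegeneracy assumption.

For normalized coefficients and fixed $m$ and $\epsilon>0$, accuracy $\mathrm{tol}$ costs $O(\mathrm{tol}^{-(m+1)/2})$ singular values, uniformly in the delays and in $n$. This exponent is optimal for deterministic methods based on approximate smallest singular values. Averaged over any ball of normalized coefficients of radius $\Delta$, the count drops to $O((n^2/\Delta)^{(m+1)/2}\log(2/\mathrm{tol}))$, again uniformly in the delays. For fixed $m$ the constants are polynomial in $1/\epsilon$. Hence, for fixed $m$ and $\epsilon$, the problem has smoothed polynomial bit complexity. In the worst case it is NP-hard, already for scalar problems with seven delays.

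*Keywords:* pseudospectra; delay eigenvalue problem; global optimization; lattice reduction; smoothed analysis.

## 1. Introduction

We study the eigenvalue problem $F(\lambda)v=0$ for

$$F(\lambda)=\lambda I-\sum_{j=0}^m A_je^{-\tau_j\lambda},\qquad 0=\tau_0<\tau_1<\dots<\tau_m, \tag{1.1}$$

where $m\ge1$ and $A_j\in\mathbb C^{n\times n}$. Its pseudospectral abscissa is the largest growth rate that bounded errors in the coefficients can produce in the system $u'(t)=\sum_jA_ju(t-\tau_j)$. To certify robust stability one must find the globally rightmost point of the pseudospectrum, since a locally rightmost point gives only a lower bound.

Delays make this global problem difficult. The smallest singular value of $F$ can oscillate along vertical lines on the scale $1/\tau_m$, so there may be on the order of $\tau_m\max_j\|A_j\|_2$ competing local solutions. We show that the number of singular values needed to choose among them can nevertheless be bounded independently of the delays.

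### 1.1 *Formal definition*

Given $\epsilon>0$ and finite positive weights $w_j$, put $\epsilon_j:=\epsilon/w_j$. The pseudospectrum $\Lambda_\epsilon(F)$ consists of all eigenvalues obtained by adding to each $A_j$ a complex matrix of 2-norm at most $\epsilon_j$. The identity in (1.1) is not perturbed. By Michiels *et al.* (2006),

$$\Lambda_\epsilon(F)=\{\lambda:\ \sigma_{\min}(F(\lambda))\le\rho(\Re\lambda)\},\qquad \rho(x):=\sum_{j=0}^m\epsilon_je^{-\tau_jx}.$$

The pseudospectral abscissa is $\alpha_\epsilon(F):=\sup\{\Re\lambda:\lambda\in\Lambda_\epsilon(F)\}$. After rescaling the weights and the unit of time, we may and do assume

$$\|A_j\|_2\le1,\qquad \epsilon\le\epsilon_j\le1\qquad(0\le j\le m). \tag{1.2}$$

Thus $\epsilon$ is a relative perturbation level. The delays are unrestricted.

For long delays $\alpha_\epsilon(F)$ is often of order $1/\tau_m$, and a small absolute error then says little. We therefore measure errors in the stronger distance

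$$d(x,x'):=|x-x'|+\sum_{j=1}^m|e^{-\tau_jx}-e^{-\tau_jx'}|,$$

which also controls the growth factor over each delay interval. *Accuracy* $\mathrm{tol}\in(0,1]$ always refers to $d$.

### 1.2 *Literature*

For matrices, the criss-cross algorithm of Burke *et al.* (2003) converges globally. For (1.1), Gumussoy & Michiels (2020) discretize an infinite-dimensional level set problem and correct the result locally, which requires a sufficiently fine discretization. The iterations of Michiels & Guglielmi (2012) and Ahmed & Mengi (2025) apply to large problems but converge locally.

Our starting point is Meerbergen *et al.* (2017), who seek a global method driven by smallest singular values. Their guarantee needs two inputs. One is a rightmost eigenvalue of $F$. The other is a lower bound on the second derivative of a singular value function, which is required by the vertical search of Mengi *et al.* (2014) and is chosen heuristically. They give no bound on the total cost.

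The phases $e^{-\mathrm i\tau_j\omega}$ are commonly treated as independent variables, both in delay-independent stability (Michiels & Niculescu, 2007) and in large-delay asymptotics (Ruschel & Yanchuk, 2019). This relaxation discards arithmetic relations among the delays, which can change the stability region substantially (Mahaffy & Busken, 2013). Our algorithm retains those relations.

On the negative side, Toker & Özbay (1996) prove NP-hardness of stability for delays ranging over intervals, and Plaisted (1984) proves NP-hardness of problems on sparse polynomials on the unit circle. In both works the number of delays or terms grows with the input.

### 1.3 *Motivation and outline*

Throughout, $P$ denotes a number of the form $c\,\epsilon^{-C}$, where $c$ depends only on $m$ and $C$ is absolute. It may change from line to line. It never depends on $n$, the matrices or the delays. Under (1.2), Algorithm 1 below has the following properties.

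**(i)** It always returns $\alpha_\epsilon(F)$ to accuracy $\mathrm{tol}$, using at most $(P/\mathrm{tol})^{(m+1)/2}$ approximate smallest singular values (Theorem 4.1).

**(ii)** Suppose arbitrary coefficients of norm at most $1-2\Delta$ are perturbed uniformly at random within distance $\Delta$. Then the expected count is at most $(Pn^2/\Delta)^{(m+1)/2}\log(2/\mathrm{tol})$ (Theorem 5.1). The abscissa computed is that of the perturbed problem, and $\mathrm{tol}$ may be arbitrarily small relative to $\Delta$.

**(iii)** For fixed $m$ and rational delays, the expected running time in (ii) is polynomial in $n$, $1/\epsilon$, $1/\Delta$, the number of requested digits and the bit length of the scalar data (Corollary 5.4). This is smoothed polynomial complexity in the sense of Spielman & Teng (2004).

Two lower bounds show that averaging is needed. No deterministic method using only approximate smallest singular values improves the exponent in (i) (Theorem 6.1). Moreover, the problem in (iii) without random perturbation is NP-hard, even with $n=1$, $m=7$ and $\epsilon$ fixed (Theorem 6.2).

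Section 2 introduces a horizontal coordinate in which the conditioning does not depend on the delays. Section 3 uses lattice reduction to build frequency grids on which an explicit *upper* curvature bound suffices. Section 4 states the algorithm, Section 5 analyses its average cost, and Section 6 proves the lower bounds.

## 2. Location of the rightmost points

Define

$$W(x):=\sum_{j=0}^me^{-\tau_jx},\qquad T(x):=x-W(x),\qquad R:=\frac{2(m+1)}{\epsilon},\qquad K:=\frac{200R}{\epsilon}.$$

The map $T$ is an increasing bijection of $\mathbb R$, and we write $X$ for its inverse. We have $d(x,x')=|T(x)-T(x')|$ and $\epsilon\le\epsilon W\le\rho\le W$. By (1.2),

$$\|F(x+\mathrm i\omega)-F(x'+\mathrm i\omega)\|_2\le d(x,x'),\qquad|\rho(x)-\rho(x')|\le d(x,x'). \tag{2.1}$$

Considering $x\le0$ and $x>0$ separately gives

$$|T(x)|\le R\quad\Longrightarrow\quad W(x)\le R\ \text{ and }\ |x|+W(x)\le2R. \tag{2.2}$$

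LEMMA 2.1 Suppose that $|T(x)|\le R$ and that $\sigma_{\min}(F(\lambda))\ge\mu>0$ whenever $\Re\lambda\ge x$. Then, on the same half-plane,

$$\sigma_{\min}(F(\lambda))\ge\mu\Big(1+\frac{\Re\lambda-x}{200R}\Big).$$

*Proof.* Put $H(\zeta):=\mu F(x+\zeta)^{-1}$ for $\Re\zeta\ge0$, so that $\|H\|_2\le1$. By (2.2), $\mu\le\|F(x)\|_2\le2R$. Multiplying (1.1) by $H$ gives

$$|\zeta|\,\|H(\zeta)\|_2\le\mu+|x|+W(x)\le4R.$$

If $|\zeta|\ge8R$, then $1/\|H(\zeta)\|_2\ge|\zeta|/(4R)\ge1+|\zeta|/(8R)$, which suffices. In particular $\|H\|_2\le1/2$ there. If $|\zeta|<8R$ and $\Re\zeta>0$, Poisson's formula gives

$$\|H(\zeta)\|_2\le1-\frac{\Re\zeta}{2\pi}\int_{|\omega|\ge8R}\frac{\mathrm d\omega}{(2\omega)^2}=1-\frac{\Re\zeta}{32\pi R}.$$

The claim follows because $32\pi<200$. □

LEMMA 2.2 The set $\Lambda_\epsilon(F)$ has a rightmost point $\lambda_*$. Put $\alpha:=\Re\lambda_*$ and $t_*:=T(\alpha)$. Then $|\lambda_*|\le R$ and $|t_*|\le R$. For $\Re\lambda\ge\alpha$,

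$$\sigma_{\min}(F(\lambda))\ge\rho(\alpha)\qquad\text{and}\qquad\sigma_{\min}(F(\lambda))-\rho(\Re\lambda)\ge\frac{T(\Re\lambda)-t_*}{K}. \tag{2.3}$$

*Proof.* Let $x$ be any real number such that no point of $\Lambda_\epsilon(F)$ has real part greater than $x$. By continuity, $\sigma_{\min}(F)\ge\rho(x)$ on the line $\Re\lambda=x$. The inverse $F^{-1}$ is analytic on the closed half-plane $\Re\lambda\ge x$ and vanishes at infinity. The maximum principle therefore extends this inequality to the half-plane.

If $x\le0$, it follows that $\epsilon W(x)\le\|F(0)\|_2\le m+1$. Hence $W(x)\le R/2$, which is also true for $x>0$.

Next, $x\ge-W(x)$. Otherwise $\|F(\lambda)-\lambda I\|_2<|\lambda|$ on the circle $|\lambda|=-x$. The argument principle, applied along the segment from $\lambda I$ to $F$, would then give $n$ eigenvalues inside this circle, and these would lie to the right of $x$.

Thus every such $x$ is at least $-R/2$, so $\Lambda_\epsilon(F)$ is nonempty. Its points satisfy $|\lambda|\le2W(\Re\lambda)$, so a rightmost point exists. Taking $x=\alpha$ proves the bounds on $\lambda_*$ and $t_*$ and the first inequality in (2.3).

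For $\Re\lambda=x'\ge\alpha$, Lemma 2.1 now gives $\sigma_{\min}(F(\lambda))\ge\rho(\alpha)+(x'-\alpha)/K$. Combining this with $\rho(\alpha)-\rho(x')\ge\epsilon(W(\alpha)-W(x'))$ proves the second inequality. □

## 3. Vertical grids

### 3.1 *Lattices of frequencies*

We record a frequency $2\pi y_0$ together with its phases as a point of

$$\mathcal H:=\{y=(y_0,\dots,y_m)\in\mathbb R^{m+1}:\ y_j-\tau_jy_0\in\mathbb Z\ \text{ for }1\le j\le m\}.$$

This is a family of parallel lines, which may be tightly packed in some directions and widely spaced in others. We thin it out only in the tightly packed directions. Lattice reduction was used to locate extreme values of almost periodic functions by Odlyzko & te Riele (1985). The property needed here for a certificate is (b) below.

LEMMA 3.1 Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^{m+1}$, and let $r>0$. There is a lattice $Z\subset\mathcal H$ such that:

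**(a)** distinct points of $Z$ are at distance at least $c_mr$, where $c_m>0$ depends only on $m$;

**(b)** every $y\in\mathcal H$ is a convex combination of points of $Z$ within distance $r$ of $y$.

For fixed $m$ and rational data, a basis of $Z$ is computable in polynomial time. The points of $Z$ in a ball of radius $\kappa r$, $\kappa\ge1$, can be listed by testing $O(\kappa^{m+1})$ candidates.

*Proof.* Put $h:=r/(m+2)$. Choose a positive integer $M$ such that $v:=(1,\tau_1,\dots,\tau_m)/M$ has norm at most $h$. Let $\mathcal L\subset\mathcal H$ be the lattice generated by $v$ and the coordinate vectors with indices $1,\dots,m$.

By Lenstra *et al.* (1982), $\mathcal L$ has a basis $b_0,\dots,b_m$ with $\prod_i\|b_i\|\le2^{m(m+1)/4}\det\mathcal L$, where the determinant refers to $\|\cdot\|$. For rational data such a basis is computable in polynomial time. Cramer's rule and Hadamard's inequality give, for real $k_i$,

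$$\Big\|\sum_ik_ib_i\Big\|\ge2^{-m(m+1)/4}\max_i|k_i|\,\|b_i\|. \tag{3.1}$$

Let $Z$ be generated by the vectors $n_ib_i$, where $n_i:=\max\{1,\lfloor h/\|b_i\|\rfloor\}$. Each has norm at least $h/2$. Hence (3.1) proves (a) and the assertion on listing.

Every $y\in\mathcal H$ lies on a segment between two points of $\mathcal L$ that differ by $v$. Each point $\sum_ik_ib_i$ of $\mathcal L$ is in turn a convex combination of the points obtained by rounding every $k_i$ up or down to a multiple of $n_i$. If $n_i=1$, this rounding causes no displacement. Otherwise it causes a displacement of at most $n_i\|b_i\|\le h$. The total displacement is at most $(m+2)h=r$, which proves (b). □

For $\ell=0,1,\dots$ put $r_\ell:=2^{-\ell}$ and $\delta_\ell:=Kr_\ell^2$. For each $t\in\delta_\ell\mathbb Z\cap[-R,R]$ fix rational numbers $q_j$ and a norm by

$$e^{-\tau_jX(t)}+r_\ell^2\le q_j\le e^{-\tau_jX(t)}+2r_\ell^2,\qquad\|y\|_{\ell,t}^2:=\sum_{j=0}^mq_jy_j^2. \tag{3.2}$$

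Let $Z_{\ell,t}$ be the lattice of Lemma 3.1 for this norm and $r=r_\ell$. The grid of level $\ell$ is

$$\Gamma_\ell:=\{(t,y):\ t\in\delta_\ell\mathbb Z\cap[-R,R],\ \ y\in Z_{\ell,t},\ \ |y_0|\le R,\ \ |y_j|\le2\text{ for }j\ge1\}.$$

It does not depend on the matrices. For $p=(t,y)\in\Gamma_\ell$ we set

$$\lambda_p:=X(t)+2\pi\mathrm iy_0,\qquad G(p):=\sigma_{\min}(F(\lambda_p))-\rho(X(t)).$$

### 3.2 *Upper bounds on second derivatives*

Meerbergen *et al.* (2017) use an upper curvature bound for $\sigma_{\min}^2$ in their local search. As is familiar in branch-and-bound methods, such a bound also controls a function from below on a polytope by its values at the vertices. In the variables $y$, the bound does not involve the size of the delays.

Fix $y_*\in\mathcal H$ with $2\pi y_{*0}=\Im\lambda_*$ and $|y_{*j}|\le1/2$ for $j\ge1$.

LEMMA 3.2 For each $\ell$ there is a point $p=(t,y)\in\Gamma_\ell$, called a *witness*, with

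$$|t-t_*|\le\delta_\ell,\qquad\|y-y_*\|_{\ell,t}\le r_\ell,\qquad G(p)\le3\delta_\ell.$$

*Proof.* Obtain $t$ by rounding $t_*$ towards zero to a multiple of $\delta_\ell$. Put $x:=X(t)$ and

$$\Phi(y):=(x+2\pi\mathrm iy_0)I-A_0-\sum_{j=1}^mA_je^{-\tau_jx}e^{-2\pi\mathrm iy_j}.$$

For $y\in\mathcal H$ we have $\Phi(y)=F(x+2\pi\mathrm iy_0)$. On the slab $|y_0|\le R$, (2.2) and the Cauchy–Schwarz inequality give, for every direction $z$,

$$\|\Phi\|_2\le9R,\qquad\|\partial_z\Phi\|_2\le2\pi\sqrt R\,\|z\|_{\ell,t},\qquad\|\partial_z^2\Phi\|_2\le4\pi^2\|z\|_{\ell,t}^2.$$

Hence $\partial_z^2\|\Phi v\|_2^2\le80\pi^2R\|z\|_{\ell,t}^2\le800R\|z\|_{\ell,t}^2$ for every unit vector $v$. The function

$$\psi(y):=\sigma_{\min}(\Phi(y))^2-400R\|y-y_*\|_{\ell,t}^2$$

is therefore a minimum of concave functions, and so is concave on the slab.

By (3.2), the ball of radius $r_\ell$ about $y_*$ lies in the box that defines $\Gamma_\ell$. By Lemma 3.1(b) and concavity, this ball contains some $y\in Z_{\ell,t}$ with $\psi(y)\le\psi(y_*)$. From (2.1) we have $\sigma_{\min}(\Phi(y_*))\le\rho(x)+2\delta_\ell$. Since $400Rr_\ell^2=2\epsilon\delta_\ell$,

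$$\sigma_{\min}(\Phi(y))^2\le(\rho(x)+2\delta_\ell)^2+2\epsilon\delta_\ell\le(\rho(x)+3\delta_\ell)^2.\qquad\square$$

## 4. Overall algorithm

At each level we retain the grid points that nearly belong to the pseudospectrum and are nearly rightmost among such points. We refine only around these.

---

**Algorithm 1** Global computation of the pseudospectral abscissa

**Require:** A problem (1.1) satisfying (1.2), and $\mathrm{tol}\in(0,1]$.

1. $\mathcal C_0\leftarrow\Gamma_0$ and $\ell\leftarrow0$.
2. For each $p\in\mathcal C_\ell$ compute $\widetilde G(p)$ with $|\widetilde G(p)-G(p)|\le\delta_\ell$. *Accept* $p$ if $\widetilde G(p)\le4\delta_\ell$.
3. $t_\ell\leftarrow$ the largest $t$ among the accepted points $(t,y)$.
4. **if** $5K\delta_\ell\le\mathrm{tol}$ **then output** $X(t_\ell)$ and stop.
5. $\mathcal S_\ell\leftarrow$ the accepted points with $t\ge t_\ell-6K\delta_\ell$.
6. $\mathcal C_{\ell+1}\leftarrow$ the points $(t',y')\in\Gamma_{\ell+1}$ such that $|t'-t|\le2\delta_\ell$ and $\|y'-y\|_{\ell+1,t'}^2\le4\delta_\ell$ for some $(t,y)\in\mathcal S_\ell$.
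7. Increment $\ell$ and go to line 2.

---

### 4.1 *Convergence*

THEOREM 4.1 (Global convergence) Assume (1.2). At every level, Algorithm 1 provides the enclosure

$$X(t_\ell-5K\delta_\ell)\le\alpha_\epsilon(F)\le X(t_\ell+\delta_\ell). \tag{4.1}$$

It returns $\alpha_\epsilon(F)$ to accuracy $\mathrm{tol}$ after at most $(P/\mathrm{tol})^{(m+1)/2}$ singular value evaluations.

*Proof.* We show by induction that $\mathcal C_\ell$ contains every witness of level $\ell$. This is clear for $\ell=0$.

Assume it for $\ell$. The witnesses are accepted, so $t_\ell\ge t_*-\delta_\ell$. Every accepted point has $G(p)\le5\delta_\ell$, and hence $t\le t_*+5K\delta_\ell$ by (2.3). This proves (4.1). It also shows that every witness belongs to $\mathcal S_\ell$, and that

$$G(p)\le5\delta_\ell\quad\text{and}\quad|t-t_*|\le7K\delta_\ell\qquad\text{for all }p=(t,y)\in\mathcal S_\ell. \tag{4.2}$$

Let $(t,y)$ and $(t',y')$ be witnesses of levels $\ell$ and $\ell+1$. Then $|t'-t|\le2\delta_\ell$, so the corresponding weights in (3.2) satisfy $q_j'\le q_j+2\delta_\ell\le(1+2K)q_j$. Passing through $y_*$, we get

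$$\|y'-y\|_{\ell+1,t'}\le\big(\tfrac12+\sqrt{1+2K}\big)r_\ell\le2\sqrt{\delta_\ell}.$$

Thus $(t',y')\in\mathcal C_{\ell+1}$, which completes the induction. The accuracy follows from (4.1) and line 4.

It remains to count. By (4.2), at most $14K+1$ values of $t$ occur in $\mathcal S_\ell$. For each of them the box defining $\Gamma_\ell$ has diameter at most $P$ in $\|\cdot\|_{\ell,t}$. In line 6, each point of $\mathcal S_\ell$ produces at most 17 balls of radius $4\sqrt K\,r_{\ell+1}$. Lemma 3.1(a) and a comparison of volumes give

$$|\mathcal C_0|\le P^{(m+1)/2},\qquad|\mathcal S_\ell|\le(P/r_\ell^2)^{(m+1)/2},\qquad|\mathcal C_{\ell+1}|\le P^{(m+1)/2}|\mathcal S_\ell|. \tag{4.3}$$

At the last level $r_\ell^2>\mathrm{tol}/(20K^2)$. Summing the geometric series finishes the proof. □

### 4.2 *Arithmetic cost*

Fix $m$. Suppose that the $\tau_j$, $\epsilon$, the $\epsilon_j$ and $\mathrm{tol}$ are rational, of total bit length $L$, and that the binary digits of the matrix entries can be read on demand. Then each candidate point costs time polynomial in $n$ and $L$, for the following reasons.

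The norms (3.2) are rational, so the lattice computations are exact and take polynomial time by Lemma 3.1. On the relevant range $1\le T'\le1+\tau_mR$, so bisection gives $X(t)$ and the entries of $F(\lambda_p)$ to the required precision in polynomial time. Finally, the smallest singular value of the rounded matrix can be approximated by bisection with exact tests of positive definiteness.

## 5. Average cost

THEOREM 5.1 (Logarithmic average cost) Let the delays be arbitrary, and let $\epsilon\le\epsilon_j\le1$. Let $\Delta>0$ and $\widehat A_j\in\mathbb C^{n\times n}$ satisfy $\|\widehat A_j\|_2+2\Delta\le1$. Draw $A=(A_0,\dots,A_m)$ uniformly from

$$\mathcal B:=\{A:\ \|A_j-\widehat A_j\|_2\le\Delta\text{ for all }j\}.$$

Then the expected number of singular value evaluations in Algorithm 1 is at most

$$\Big(\frac{Pn^2}{\Delta}\Big)^{(m+1)/2}\log\frac2{\mathrm{tol}}.$$

We will bound $\mathbb E|\mathcal S_\ell|$ independently of $\ell$. If a point $p$ is retained for the coefficients $A$, we move $A$ a little towards having the eigenvalue $\lambda_p$. This move loses almost no volume, and its result nearly determines $p$. So the sets of coefficients for which different points are retained cannot overlap much on average.

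For equal weights, the direction of the move is the rank-one perturbation of Michiels & Guglielmi (2012). The underlying geometric idea, that moving towards a nearest point makes that point unique, goes back to Stechkin (1963).

### 5.1 *A rank-one deformation*

Fix a level and drop its index. Put

$$\beta:=19K\delta,\qquad N:=2(m+1)n^2,\qquad\eta:=\frac{\Delta}{2N}.$$

Here $N$ is the real dimension of the coefficient space. Until the proof of Theorem 5.1 we assume $\beta\le\epsilon/8$.

For $p=(t,y)\in\Gamma_\ell$, let $V_p$ be the set of $A\in\mathcal B$ for which the two inequalities in (4.2) hold. We remove from $V_p$ the null set on which $F(\lambda_p)$ has a zero or repeated singular value.

Let $A\in V_p$, $x:=X(t)$ and $s:=\sigma_{\min}(F(\lambda_p))$. By (2.1), (2.3) and $|t-t_*|\le7K\delta$, we have $\sigma_{\min}(F(\lambda))\ge\rho(x)-14K\delta$ for $\Re\lambda\ge x$. Also $s\le\rho(x)+5\delta$. Hence

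$$|s-\rho(x)|\le\beta,\qquad\sigma_{\min}(F(\lambda))\ge s-\beta\quad\text{for }\Re\lambda\ge x. \tag{5.1}$$

In particular, $7\epsilon/8\le s\le2W(x)$.

Let $u,v$ be unit singular vectors with $F(\lambda_p)v=su$. Define $A^+=\Psi_p(A)$ by

$$A_j^+:=A_j+\frac{\eta s}{W(x)}\,e^{\mathrm i\tau_j\Im\lambda_p}\,uv^*.$$

Each coefficient moves by at most $2\eta=\Delta/N$. So $A^+$ lies in the ball $\mathcal B^+$ of radius $(1+1/N)\Delta$ about $\widehat A$, and it satisfies (1.2). Its matrix-valued function is

$$F^+(\lambda)=F(\lambda)-\eta s\,k(\lambda)\,uv^*,\qquad k(\lambda):=\sum_{j=0}^m\pi_je^{-\tau_j(\lambda-\lambda_p)},\qquad\pi_j:=\frac{e^{-\tau_jx}}{W(x)}.$$

We have $k(\lambda_p)=1$, and $|k(\lambda)|\le1$ for $\Re\lambda\ge x$. Therefore

$$\sigma_{\min}(F^+(\lambda_p))=(1-\eta)s,\qquad\sigma_{\min}(F^+(\lambda))\ge(1-\eta)\rho(x)-2\beta\quad\text{for }\Re\lambda\ge x. \tag{5.2}$$

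LEMMA 5.2 (Volume) We have $\operatorname{vol}\Psi_p(V_p)\ge(1-\eta)^2\operatorname{vol}V_p$.

*Proof.* The matrices $F(\lambda_p)$ and $D_j:=A_j-e^{\mathrm i\tau_j\Im\lambda_p}A_0$, $1\le j\le m$, are affine coordinates for $A$, because

$$F(\lambda_p)=\lambda_pI-W(x)A_0-\sum_{j=1}^mD_je^{-\tau_j\lambda_p}.$$

The map $\Psi_p$ fixes every $D_j$. It multiplies the smallest singular value of $F(\lambda_p)$ by $1-\eta$ and leaves the rest of the singular value decomposition unchanged. In particular it is injective.

In singular value coordinates, Lebesgue measure on $\mathbb C^{n\times n}$ is a constant multiple of

$$\prod_i\sigma_i\prod_{i<i'}(\sigma_i^2-\sigma_{i'}^2)^2\,\mathrm d\sigma$$

times Haar measure on the two unitary factors (see Edelman & Rao, 2005). Under $\Psi_p$ the factor $\sigma_n\,\mathrm d\sigma_n$ is multiplied by $(1-\eta)^2$, and no other factor decreases. □

### 5.2 *Overlap of the deformed sets*

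LEMMA 5.3 (Bounded overlap) Each $A^+\in\mathcal B^+$ belongs to $\Psi_p(V_p)$ for at most $(P/\eta)^{(m+1)/2}$ points $p\in\Gamma_\ell$.

*Proof.* Let $p=(t,y)$ and $p'=(t',y')$ be two such points. We keep the notation of Section 5.1 for $p$ and its preimage $A$, and put $x':=X(t')$ and $\lambda':=\lambda_{p'}$.

*Step 1: the horizontal coordinate.* Suppose $t<t'$. The lower bound in (5.2) is at least $\epsilon/4$. Apply Lemma 2.1 to $F^+$, and use (5.1) and (5.2) for $p'$. This gives

$$(1-\eta)\rho(x')+\beta\ge\sigma_{\min}(F^+(\lambda'))\ge(1-\eta)\rho(x)-2\beta+\frac{x'-x}{4K}.$$

Since $\rho(x)-\rho(x')\ge\epsilon(W(x)-W(x'))$, we obtain $t'-t\le12K\beta=228K^2\delta$. So at most $P$ values of $t$ occur.

*Step 2: near equality in the triangle inequality.* Now suppose $t'=t$. By (5.1) and (5.2) for both points, there is a unit vector $z$ with $\|F^+(\lambda')z\|_2\le(1-\eta)(s+2\beta)$. Choose its phase so that $v^*z\ge0$. Write $k:=k(\lambda')$ and

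$$F(\lambda')z=(1-\eta)a+\eta b,\qquad a:=\frac{F^+(\lambda')z}{1-\eta},\qquad b:=s\,k\,(v^*z)\,u.$$

Then $\|a\|_2\le s+2\beta$ and $\|b\|_2\le s$, whereas $\|F(\lambda')z\|_2\ge s-\beta$ by (5.1). The triangle inequality yields

$$|k|\,(v^*z)\ge1-\gamma^2,\qquad\text{where }\ \gamma^2:=\frac{3\beta}{\eta s}\le\frac{Pr^2}{\eta}. \tag{5.3}$$

Moreover,

$$\eta(1-\eta)\|a-b\|_2^2=(1-\eta)\|a\|_2^2+\eta\|b\|_2^2-\|F(\lambda')z\|_2^2\le(s+2\beta)^2-(s-\beta)^2\le9s\beta.$$

Together with (5.3), this gives

$$\|F(\lambda')z-b\|_2\le2s\gamma,\qquad\|z-v\|_2\le\sqrt2\,\gamma. \tag{5.4}$$

*Step 3: the phases.* The numbers $\chi_j:=e^{-\tau_j(\lambda'-\lambda_p)}$ have modulus one, and $k$ is their mean with weights $\pi_j$. By (5.3),

$$\sum_j\pi_j|\chi_j-k|^2=1-|k|^2\le2\gamma^2.$$

Since $\chi_0=1$ and $\pi_0\ge1/R$, it follows that

$$|1-k|^2\le2R\gamma^2,\qquad\sum_j\pi_j|\chi_j-1|^2=1-|k|^2+|1-k|^2\le4R\gamma^2. \tag{5.5}$$

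*Step 4: the frequency.* By (5.4) and (5.5), $\|b-su\|_2\le P\gamma$. Using (5.4) again, with $\|F(\lambda')\|_2\le9R$ and $F(\lambda_p)v=su$, we get $\|(F(\lambda')-F(\lambda_p))v\|_2\le P\gamma$. On the other hand,

$$F(\lambda')-F(\lambda_p)=(\lambda'-\lambda_p)I-\sum_jA_je^{-\tau_j\lambda_p}(\chi_j-1),$$

and the sum has norm at most $P\gamma$ by (5.5). Hence $|y_0'-y_0|\le P\gamma$.

*Step 5: counting.* For $j\ge1$ let $\kappa_j\in\{-4,\dots,4\}$ be an integer nearest to $y_j'-y_j$, and put $\kappa_0:=0$. Then $4|y_j'-y_j-\kappa_j|\le|\chi_j-1|$ for $j\ge1$. By (3.2), (5.5) and Step 4,

$$\|y'-y-\kappa\|_{\ell,t}^2\le P\gamma^2+mr^2\le\frac{Pr^2}{\eta}.$$

So, for a given $t$, all the points $y'$ lie in $9^m$ balls of radius $r\sqrt{P/\eta}$. By Lemma 3.1(a) there are at most $(P/\eta)^{(m+1)/2}$ of them. Together with Step 1 this proves the lemma. □

*Proof of Theorem 5.1.* Consider first a level with $\beta\le\epsilon/8$. By (4.2), and outside a null set, $p\in\mathcal S_\ell$ implies $A\in V_p$. This holds whatever admissible errors occur in line 2. Lemmas 5.2 and 5.3 give

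$$\mathbb E|\mathcal S_\ell|\le\sum_{p\in\Gamma_\ell}\frac{\operatorname{vol}V_p}{\operatorname{vol}\mathcal B}\le4\sum_{p\in\Gamma_\ell}\frac{\operatorname{vol}\Psi_p(V_p)}{\operatorname{vol}\mathcal B}\le4\Big(\frac P\eta\Big)^{(m+1)/2}\frac{\operatorname{vol}\mathcal B^+}{\operatorname{vol}\mathcal B}.$$

The last ratio is $(1+1/N)^N<3$. Hence $\mathbb E|\mathcal S_\ell|\le(Pn^2/\Delta)^{(m+1)/2}$.

At a level with $\beta>\epsilon/8$ we have $r_\ell^{-2}\le P$, and the same bound follows from (4.3). There are at most $P\log(2/\mathrm{tol})$ levels. The bounds on $|\mathcal C_0|$ and $|\mathcal C_{\ell+1}|$ in (4.3) complete the proof. □

Theorem 5.1 and Section 4.2 give the following.

COROLLARY 5.4 Fix $m$. In the setting of Theorem 5.1, with data given as in Section 4.2, $\alpha_\epsilon(F)$ can be computed to accuracy $\mathrm{tol}$ in expected time polynomial in $n$, $1/\epsilon$, $1/\Delta$ and $L$. The answer is correct for every $A\in\mathcal B$.

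## 6. Lower bounds

In this section all weights equal one.

### 6.1 *Optimality of the worst-case exponent*

A *singular value method of precision* $\nu>0$ is a deterministic algorithm that knows $n$, $\epsilon$ and the delays, and learns about the matrices only through queries. A query at any $\lambda\in\mathbb C$ returns a number within $\nu W(\Re\lambda)$ of $\sigma_{\min}(F(\lambda))$. This is the size of error caused by changing each coefficient by $\nu$. Algorithm 1 is such a method for $\nu\le\mathrm{tol}/(20KR)$.

THEOREM 6.1 Fix $m\ge1$ and $0<\epsilon\le1/(4m+4)$. There is $c>0$ such that, for all sufficiently small $\mathrm{tol}$ and all $\nu>0$, there are integer delays and a dimension $n$ with the following property. Every singular value method of precision $\nu$ that attains accuracy $\mathrm{tol}$ for all coefficients satisfying (1.2) makes at least $c\,\mathrm{tol}^{-(m+1)/2}$ queries in the worst case.

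*Proof.* Put $\rho_0:=\rho(0)\le1/4$, $b:=1/(4m)$ and $\beta:=5\,\mathrm{tol}$. Let $\tau_j:=M^j$ for $j\ge1$, with an integer $M\ge2$ chosen below. For $a\in\mathbb C^{m+1}$ define

$$f_a(\lambda):=\lambda-\sum_{j=0}^ma_je^{-\tau_j\lambda},\qquad\varphi(a):=\Re a_0+\sum_{j=1}^m|a_j|+\rho_0.$$

Let $\mathcal K:=\{a:\max_j|a_j|\le1,\ \varphi(a)\le0\}$. For $a\in\mathcal K$ and $\Re\lambda>0$ we have $\Re f_a(\lambda)>\rho_0$. Hence $\alpha_\epsilon(f_a)\le0$.

For $0\le\omega\le1/4$ let $g_\omega:=f_a$ with $a_0=\mathrm i\omega-\rho_0-mb+\beta$ and $a_j=be^{\mathrm i\tau_j\omega}$ for $j\ge1$. Then $\varphi(a)=\beta$, and

$$g_\omega(\lambda)=\lambda-\mathrm i\omega+\rho_0-\beta+b\sum_{j=1}^m(1-\chi_j),\qquad\chi_j:=e^{-\tau_j(\lambda-\mathrm i\omega)}.$$

Since $g_\omega(\mathrm i\omega)=\rho_0-\beta$, (2.1) gives $T(\alpha_\epsilon(g_\omega))\ge T(0)+\beta/2$.

Say that $\lambda$ *exposes* $\omega$ if $|g_\omega(\lambda)|<|f_{a'}(\lambda)|$ for all $a'\in\mathcal K$. We claim that this implies

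$$|\chi_j-1|\le C\sqrt\beta\ \text{ for all }j,\qquad|\Im\lambda-\omega|\le C\sqrt\beta, \tag{6.1}$$

where $C$ depends only on $m$.

Suppose first that $|1-\chi_j|^2\ge2\beta/b$ for some $j$. Put $\zeta:=-2\beta/(1-\chi_j)$. Replace $a_j$ by $(b+\zeta)e^{\mathrm i\tau_j\omega}$ and $a_0$ by $a_0-\zeta\chi_j$. This leaves $f_a(\lambda)$ unchanged. It moves the coefficients by $O(\sqrt\beta)$, since $\zeta\chi_j=\zeta+2\beta$. The change in $\varphi$ is

$$|b+\zeta|-b-\Re(\zeta\chi_j)\le\Re\big(\zeta(1-\chi_j)\big)+\frac{|\zeta|^2}{2b}\le-\beta.$$

The new vector lies in $\mathcal K$, so $\lambda$ does not expose $\omega$. This proves the first part of (6.1).

If $\lambda$ exposes $\omega$, it now follows that $\Re\lambda=O(\sqrt\beta)$ and $g_\omega(\lambda)=\rho_0+\mathrm i(\Im\lambda-\omega)+O(\sqrt\beta)$. Suppose that $|\Im g_\omega(\lambda)|\ge2\sqrt\beta$. Change $a_0$ so that the real part of $f_a(\lambda)$ increases by $\beta$ and the modulus of its imaginary part decreases by $\sqrt\beta$. This puts $a$ in $\mathcal K$ and decreases $|f_a(\lambda)|$, a contradiction. Thus (6.1) holds.

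Consider the frequencies $\omega_k:=2\pi k/M^{m+1}$ for integers $0\le k\le M^{m+1}/30$. Let $k\ne k'$. If $|k-k'|\ge M^m/2$, then $|\omega_k-\omega_{k'}|\ge\pi/M$. Otherwise $M^{i-1}/2\le|k-k'|<M^i/2$ for some $1\le i\le m$, and for $j=m+1-i$ we get

$$|e^{-\mathrm i\tau_j\omega_k}-e^{-\mathrm i\tau_j\omega_{k'}}|\ge2/M.$$

Take $M:=\lfloor1/(2C\sqrt\beta)\rfloor$. By (6.1), each $\lambda$ then exposes at most one $\omega_k$.

Let $D(\lambda)$ be diagonal with entries $f_a(\lambda)$, where $a$ runs over a finite $\nu$-net of $\mathcal K$ in the maximum norm. Consider the inputs $D\oplus g_{\omega_k}$, together with $D$ extended by a copy of its first entry. Answer every query with $\sigma_{\min}(D(\lambda))$. This answer is exact for the last input. It is admissible for $D\oplus g_{\omega_k}$ unless $\lambda$ exposes $\omega_k$.

After fewer than $M^{m+1}/30$ queries some $\omega_k$ is unexposed. Two inputs then agree with all the answers, and their abscissae are at distance at least $\beta/2>2\,\mathrm{tol}$. No output is accurate for both. □

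### 6.2 *Hardness with full access to the coefficients*

THEOREM 6.2 Fix a rational $\epsilon\in(0,1/20]$. For $n=1$, $m=7$, integer delays and Gaussian rational coefficients of modulus at most $1/2$, deciding whether $\alpha_\epsilon(F)>0$ is NP-hard. So is computing $\alpha_\epsilon(F)$ to an accuracy given in binary.

*Proof.* Manders & Adleman (1978) showed that the following problem is NP-complete: given integers $0\le a,b<q$, decide whether $x^2\equiv a\pmod q$ has a solution with $0\le x\le b$. We may assume that $q$ is large, and the asymptotic notation below refers to $q\to\infty$.

Put $M:=q^{20}$ and choose an integer $c$ with $|c-M/(2\pi)|\le1$. Define $U:=2c^2(1-\cos M\theta)$, $V:=c\sin\theta$ and

$$h(\theta):=U+4q^2\big[(U-a-qV)^2+1-\cos\theta\big]+M(1-\cos M^2\theta).$$

This is a trigonometric polynomial with rational coefficients. Its positive frequencies are among $1,2,M-1,M,M+1,2M,M^2$.

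Write $\theta\in[-\pi,\pi]$ as $2\pi(\xi+My)/M^2$, with $y\in\mathbb Z$ and $|\xi|\le M/2$. If $\xi,y=O(q)$, then $U=\xi^2+O(q^2/M)$ and $V=y+O(q/M)$. In that case

$$h(\theta)=\xi^2+4q^2(\xi^2-a-qy)^2+M(1-\cos2\pi\xi)+o(1). \tag{6.2}$$

A solution $x$ of the congruence, with $\xi=x$ and $y=(x^2-a)/q$, therefore gives $\min h\le b^2+1/4$.

Conversely, suppose $h(\theta)\le b^2+3/4$. Then $U\le q^2$, $\cos\theta\ge3/4$ and $|U-a-qV|\le1/2$. These inequalities imply $\xi,y=O(q)$, so (6.2) applies. The last term of $h$ puts $\xi$ within $O(q/\sqrt M)$ of an integer $x$, and hence

$$x^2+4q^2(x^2-a-qy)^2\le b^2+\tfrac34+o(1).$$

So $|x|\le b$ and $x^2\equiv a\pmod q$. If the congruence has no solution in the range, we conclude that $\min h>b^2+3/4$.

Choose a polynomial $p$ with Gaussian rational coefficients and the above exponents, together with a constant term, such that

$$\Re p(e^{-\mathrm i\theta})=\kappa\big(h(\theta)-b^2-\tfrac12\big).$$

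Here $\kappa>0$ is rational, of polynomial bit length, and so small that the moduli of the coefficients of $p$ sum to at most $\epsilon$. Put $Q:=\lceil32/\kappa\rceil$ and

$$F(\lambda):=\lambda+8\epsilon+p(e^{-Q\lambda}).$$

This is a problem (1.1) with seven delays, and $\rho(0)=8\epsilon$.

If there is no solution, then $\Re p\ge\kappa/4$ on the closed unit disc. So $|F|\ge8\epsilon+\kappa/4$ on the closed right half-plane, and $\alpha_\epsilon(F)<0$.

If there is a solution, take $\theta$ with $\Re p(e^{-\mathrm i\theta})\le-\kappa/4$. Choose $\omega$ with $Q\omega\equiv\theta\pmod{2\pi}$ and $|\omega+\Im p(e^{-\mathrm i\theta})|\le\pi/Q$. Then $|F(\mathrm i\omega)|\le8\epsilon-\kappa/8$, so $\alpha_\epsilon(F)>0$.

In both cases (2.1) gives $d(\alpha_\epsilon(F),0)\ge\kappa/16$. Accuracy $\kappa/20$ therefore decides the instance. □

## 7. Conclusion

Under (1.2), the pseudospectral abscissa of a retarded problem can be certified from a number of smallest singular values that is bounded independently of the delays and the dimension. The optimal worst-case order of this number, for deterministic singular value methods, is $\mathrm{tol}^{-(m+1)/2}$. Its average over any ball of normalized coefficients is logarithmic in $1/\mathrm{tol}$, with a constant that is polynomial in $n$, $1/\epsilon$ and the inverse radius for fixed $m$.

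The results are theoretical. We have not implemented the algorithm, the constants are not optimized, and the bounds grow at least exponentially with $m$. The analysis does not cover $\epsilon=0$, infinite weights on the matrices $A_j$, real perturbations or neutral equations. Whether the average cost can also be made polylogarithmic in $1/\epsilon$ remains open.
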